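# 2-Player Linear Bargaining Games: Lower Bounds Beyond Nash's Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazirani showed that the Nash solution of a 2-player bargaining game with linear constraints can be found in polynomial time, and in strongly polynomial time if the coefficients are small. We show that, unless complexity classes collapse, neither result extends to four other standard solutions, even when all coefficients lie in $\{0,\pm1,\pm2\}$. Our lower bounds concern computing a solution to polynomially many bits, i.e., with exponentially small error. At this precision, the equal area and Perles–Maschler solutions are equivalent to #P, and the continuous Raiffa solution is hard for every level of the counting hierarchy. Nash's own solution becomes PSPACE-complete when it is applied gradually, along a linear agenda with bounded slopes.

## 1 Introduction

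A 2-player bargaining game is a convex region of the plane, and game theory offers several rules for choosing a point in it. When the players are sharing goods or network capacity, this region is the projection of a high-dimensional polytope and may have exponentially many sides.

Vazirani [17] showed that this is no obstacle for Nash's solution [12]. Games with linear constraints, which form the class LNB2, can be solved in polynomial time. Those with small coefficients, which form the class SLNB2, can be solved in strongly polynomial time. The Kalai–Smorodinsky solution [9] needs just three LPs. One might therefore expect 2 players and linear constraints to make bargaining easy under any of the usual rules. We show that this fails already in SLNB2.

We begin with two rules that replace Nash's axiom of independence of irrelevant alternatives: the equal area solution [1] and the superadditive solution of Perles and Maschler [14]. Both are defined by integrals, and computing either is equivalent to #P (Theorem 6).

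Our main result concerns the continuous Raiffa solution [15, 16], in which the players move steadily toward their current ideal point. Deciding which player gets more is hard for every level of the counting hierarchy (Theorem 10). So, unless this hierarchy collapses, even a #P oracle does not suffice to compute it.

We then return to Nash's rule and let the feasible set grow over time, each agreement serving as the next disagreement point [13]. Every stage is a game in SLNB2, yet computing the limiting agreement is PSPACE-complete (Theorem 13).

In all our hard instances, the two players' utilities differ by an exponentially small amount. The results thus rule out analogues of the exact algorithms of [17], but not algorithms polynomial in the reciprocal of the error. We leave open the precise complexity of the Raiffa solution.

We know of no earlier lower bounds for these solutions on linear games. The closest polyhedral work is by Disser and Skutella [5]. They proved it NP-hard to count the vertices of a planar projection of a polytope, and to compute the average arrival time of an earliest arrival flow. In computable analysis, integration is #P-hard [7], Lipschitz differential equations are PSPACE-hard [10], and $C^k$ equations are hard for the counting hierarchy [11].

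From [10, 11] we take the idea of storing registers at separate scales of one real number and erasing them after use. Those reductions may choose any sufficiently regular function of two variables as the right-hand side. In Raiffa's equation we control only two concave functions of one variable each, and they must come from a small LP. We make these functions interact through a second-order effect, and then cancel all side effects to high order. Our LPs combine the folding constructions of [3, 19], the Gray code structure noted in [2], and the usual LP simulation of circuits [6].

## 2 Four Bargaining Solutions

A *feasible set* is a compact convex set $\mathcal N\subseteq\mathbf R_+^2$ with nonempty interior that contains every nonnegative point dominated by one of its points. Its Nash solution with disagreement point $c$ maximizes $(v_1-c_1)(v_2-c_2)$ over $v\in\mathcal N$, $v\ge c$. In the first three definitions below, $c=0$.

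1. The **equal area solution** is the point $v$ on the upper boundary for which the segment from $0$ to $v$ halves the area of $\mathcal N$.

2. The **Perles–Maschler solution** divides the Pareto frontier into two arcs with equal values of $\int\sqrt{-dx\,dy}$.

3. Let $F(x)=\max\{y:(x,y)\in\mathcal N\}$ and $G(y)=\max\{x:(x,y)\in\mathcal N\}$. The **continuous Raiffa solution** is the limit of the trajectory
$$\dot x=G(y)-x,\qquad \dot y=F(x)-y,\qquad x(0)=y(0)=0.\tag{1}$$

4. An *agenda* is an increasing family of feasible sets $\mathcal N_t$, $0<t\le1$. Its *$k$-stage path* starts at $v^0=0$, and $v^j$ is the Nash solution of $\mathcal N_{j/k}$ with disagreement point $v^{j-1}$. The **gradual Nash solution** is the limit of the endpoints $v^k$ as $k\to\infty$.

To *compute* a solution means to find it within $2^{-m}$, with $m$ given in unary. The counting hierarchy CH is the union of the classes $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{d+1}\mathrm P=\mathrm{PP}^{\mathrm C_d\mathrm P}$.

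## 3 Linear Games and Linear Agendas

A game is in LNB2 if its feasible set is given as
$$\{v\ge0:\ \exists \mathbf x\ge0,\ \ \mathbf A\mathbf x+\mathbf b_1v_1+\mathbf b_2v_2\le\mathbf e\}.$$
It is in SLNB2 if the entries of $\mathbf A,\mathbf b_1,\mathbf b_2$ are polynomially bounded in the dimensions of $\mathbf A$.

Any rational system can be rewritten in polynomial time so that these entries lie in $\{0,\pm1,\pm2\}$. Clear denominators, introduce variables for the successive doublings of each variable, and expand each coefficient in binary. The projection is unchanged. We apply this rewriting to all games constructed below.

An *LP function* is a convex function whose epigraph is given as the projection of a rational linear system. LP functions are closed under nonnegative combinations, maxima, affine substitutions, adding affine functions, and partial minimization over a polyhedron. They are also closed under the perspective $U\mapsto sU(z/s)$, $1\le s\le2$, which multiplies the right-hand sides by $s$.

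A function is *approximable* if an LP function within $2^{-m}$ of it can be constructed in time polynomial in $m$ and the input size. The operations above preserve approximability.

A *linear agenda* consists of an LP function $T:\mathbf R^2\to\mathbf R$ with $T(0)=0$, and an integer $\Lambda\ge2$ such that all subgradients of $T$ lie in $[1/\Lambda,\Lambda]^2$. Its feasible sets are $\mathcal N_t=\{v\ge0:T(v)\le t\}$. Time thus enters only through the right-hand sides of the constraints.

## 4 Some Basic Procedures for Constructing LP Functions

Let $P(X)$ be the piecewise linear interpolant of $X^2/2$ at the integers, and let $h(X)=\mathrm{dist}(X,2\mathbf Z)$. Circuits consist of NOT gates and binary AND gates. Constants hidden in $O(\cdot)$ in this section are absolute.

### 4.1 Procedure 1: Piecewise quadratic functions

**Lemma 1.**

(a) A continuous convex function on a bounded interval, given by a list of rational quadratic pieces, is approximable.

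(b) Let $\Gamma$ be even and 1-periodic, and given on one period by such a list. If $\Psi=X^2/2+\Gamma$ is convex, then it is approximable on $[-2^l,2^l]$, with $l$ in unary.

*Proof.* Let $\Psi$ be as in (b). It is even and convex, so for a positive integer $c$ and $|X|\le2c$,
$$\Psi(X)=\min\{\Psi(s-c)+cs-c^2/2:\ |X|\le s\le2c\}.$$
This doubles the domain using $O(1)$ new constraints and adds no error.

Applied to $P$, which equals $|X|/2$ on $[-1,1]$, it gives an exact LP for $P$ on $[-2^l,2^l]$. Since $4^{-l}P(2^lx)$ is within $4^{-l}$ of $x^2/2$, convex quadratics are approximable.

A convex $\Psi$ with breakpoints $t_0<\dots<t_k$ satisfies
$$\Psi(X)=\Psi(t_0)+\min\sum_i\big(\Psi(t_{i-1}+x_i)-\Psi(t_{i-1})\big),$$
where $0\le x_i\le t_i-t_{i-1}$ and $\sum x_i=X-t_0$. This proves (a), and doubling then gives (b). ∎

### 4.2 Procedure 2: Inserting a circuit

Let $C$ be a circuit on $l-1$ bits, of depth at most $D$, where $D\ge\log_2l\ge1$.

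**Lemma 2.** There is $\varepsilon_0=2^{-O(D)}$ such that, for rational $0\le\varepsilon\le\varepsilon_0$, the function
$$P(X)-\varepsilon\,h(X)\,C(\lfloor X/2\rfloor)$$
is an LP function on $[0,2^l]$, constructible in polynomial time.

*Proof.* Put $x=2^{-l}X$ and $\tau(x)=\min(2x,2-2x)$. Let $h_j$ be the $j$-th iterate of $\tau$, and let $Q_l=\sum_{j=1}^l4^{-j}h_j$. By induction, $Q_l$ interpolates $x(1-x)$ on $2^{-l}\mathbf Z$. Therefore $P(X)=4^l(x-Q_l(x))/2$, and also $h(X)=h_l(x)$. It suffices to express $Q_l+\varepsilon'h_lC$, where $\varepsilon'=2\cdot4^{-l}\varepsilon$, as the optimum of a maximization LP with parameter $x$.

Let $b_1,\dots,b_{l-1}$ be the Gray code of $\lfloor X/2\rfloor$. Then $h_{j-1}(x)\le1/2$ if $b_j=0$, and $h_{j-1}(x)\ge1/2$ if $b_j=1$. The binary digits are prefix parities of the $b_j$, so we may regard $C$ as a circuit of depth $D'=O(D)$ in the $b_j$.

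The LP has variables $r_0=x$ and $0\le r_j\le\tau(r_{j-1})$ for $1\le j\le l$, and a variable $\beta\in[0,r_l]$ for each node of the circuit. For input $j$, require
$$\beta_j\le2^{l-j}(2r_{j-1}-r_j),\qquad r_l-\beta_j\le2^{l-j}(2-2r_{j-1}-r_j).$$
For a NOT gate, require $\beta=r_l-\beta'$. For an AND gate, require $\beta'+\beta''-r_l\le\beta\le\min(\beta',\beta'')$. The objective is $\sum_{j\ge1}4^{-j}r_j+\varepsilon'\beta_{\rm out}$.

Set $r_j=h_j(x)$, and set each $\beta$ to $h_l(x)$ times the value of its node. This is feasible, since $h_l\le2^{l-j+1}|h_{j-1}-1/2|$ for $j<l$, and it attains the desired value.

Now take any feasible point. Put $s_j=\tau(r_{j-1})-r_j$ and $E=\sum_j2^{l-j}s_j$. As $\tau$ is 2-Lipschitz, $|r_j-h_j(x)|\le2^{j-l}E$. The input constraints then give $|\beta_j-b_jr_l|\le2E$. Each layer of gates at most doubles this error, so
$$|\beta_{\rm out}-h_lC|\le2^{D'+2}E.$$

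Next, let $W_j=\sum_{i=1}^j4^{-i}r_i+4^{-j}Q_{l-j}(r_j)$. We have $Q_{i+1}=(\tau+Q_i\circ\tau)/4$, and all slopes of $r+Q_i(r)$ are at least $2^{-i}$. Hence $W_{j-1}-W_j\ge2^{-j-l}s_j$, and summing gives
$$\sum_{j\ge1}4^{-j}r_j\le Q_l(x)-4^{-l}E.$$
For $\varepsilon\le2^{-D'-3}$, this loss is at least the gain from $\beta_{\rm out}$. ∎

Let $B$ be the centered quadratic B-spline. It is supported on $[-3/2,3/2]$ and satisfies $0\le B\le1$, $|B''|\le2$ and $\int B=1$. Moreover, $\sum_iL(i)B(t-i)=L(t)$ for affine $L$. Put $b(X)=B(8X-4)$, which is supported inside $[1/4,3/4]$.

**Lemma 3.** There is $\varepsilon_1=2^{-O(D)}$ such that, for rational $0\le\varepsilon\le\varepsilon_1$, the function $X^2/2-\varepsilon\sum_iC(i)\,b(X-2i)$ is approximable on $[0,2^l]$.

*Proof.* The function $\Psi_1=X^2/2-\varepsilon\sum_{i\in\mathbf Z}b(X-2i)$ is convex for $\varepsilon\le1/128$. After an affine substitution, Lemma 1(b) applies to it.

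Let $K(X)=\frac12\max(0,\frac14-\mathrm{dist}(X,\mathbf Z))^2$, and put
$$\Psi_2=X^2/2-K-4\varepsilon hC=\tfrac12(P-8\varepsilon hC)+(X^2/2-K-P/2).$$
Lemma 2 covers the first summand. The second has nonnegative second derivative between integers, and the slope jumps of $K$ and $P/2$ cancel at integers. It is therefore convex, and Lemma 1(b) applies to twice this summand.

The required function is $\max(\Psi_1,\Psi_2)$. Indeed, outside the bumps, $\Psi_1=X^2/2\ge\Psi_2$. On bump $i$ we have $K=0$ and $h\ge1/4$. There $\Psi_2=X^2/2\ge\Psi_1$ if $C(i)=0$, and $\Psi_2\le X^2/2-\varepsilon\le\Psi_1$ if $C(i)=1$. ∎

### 4.3 Procedure 3: Perturbing a parabola

**Lemma 4.** There is an integer constant $A$ such that the following holds for all large $m$. Let $\varphi$ vanish outside $[0,1]$. Suppose a given circuit of depth at most $D$, where $D\ge\log_2m$, evaluates $\varphi$ within $4^{-m}$ on $2^{-m-1}\mathbf Z\cap[0,1]$. Suppose also that $\varphi'$ is $\kappa$-Lipschitz, where $\kappa=2^{-AD}$. Then an LP function within $2^{-m}$ of $x^2/4-\varphi(x)$ on $[0,1]$ can be constructed in polynomial time.

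*Proof.* Let $x_{l,i}=(i+\frac12)2^{-l}$ and $B_{l,i}(x)=B(2^l(x-x_{l,i}))$. Put $S_l=\sum_i\varphi(x_{l,i})B_{l,i}$ and $S_{-1}=0$. Since $B$ reproduces affine functions, $|S_m-\varphi|\le2\kappa4^{-m}$.

We use the subdivision identity behind Chaikin's algorithm [4]:
$$4B(t)=B(2t+\tfrac32)+3B(2t+\tfrac12)+3B(2t-\tfrac12)+B(2t-\tfrac32).$$
It shows that, for $l\ge1$, the coefficient of $B_{l,i}$ in $S_{l-1}$ is the linear interpolation of $\varphi$ between the two neighboring points of level $l-1$. Hence, for all $l\ge0$,
$$S_l-S_{l-1}=\sum_i\kappa4^{-l}(2\gamma_{l,i}-1)B_{l,i},\qquad 0\le\gamma_{l,i}\le1.$$

Compute $\gamma_{l,i}$ from the approximate values of $\varphi$, clamp it to $[0,1-4^{-m}]$, and keep $2m$ bits. This takes depth $O(D)$ and changes $S_m$ by $O(m4^{-m})$.

Group the terms by level, by bit position, and by the residue of $i$ modulo 16. Up to an additive constant, we get $M=O(m^2)$ groups, each a sum of equally spaced, equal bumps selected by a circuit. Subtract each group from its own copy of $x^2/(4M)$. Under the substitution $X=2^{l-3}x+\text{const}$, this becomes a positive multiple of a function in Lemma 3, plus an affine function, with $\varepsilon\le\kappa M$. For large $A$, that lemma applies. Adding the approximations finishes the proof. ∎

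## 5 A Representative Family of Games

Let $f_0(x)=1-x/4-x^2/4$. Let $\varphi,\psi$ vanish outside $[0,1/10]$ and have $\frac1{100}$-Lipschitz derivatives. Put $f=f_0+\varphi$, $g=f_0+\psi$ and
$$\mathcal N(\varphi,\psi)=\{(x,y)\in[0,1]^2:\ y\le f(x),\ \ x\le g(y),\ \ x+y\le5/4\}.$$
The frontier follows the graph of $f$ until $x=a=(3-\sqrt5)/2\approx0.382$. It then follows the line $x+y=5/4$, and finally the graph of $g$. Let $\ell(\varphi)=\int_0^a\sqrt{-f_0'-\varphi'}$.

**Lemma 5.**

(a) The equal area, Perles–Maschler and Raiffa solutions of $\mathcal N(\varphi,\psi)$ lie on $x+y=5/4$. Their values of $v_2-v_1$ are, respectively,
$$\tfrac85\textstyle\int(\varphi-\psi),\qquad \ell(\varphi)-\ell(\psi),\qquad y(1)-x(1),$$
where $(x,y)$ solves (1).

(b) If $\varphi$ and $\psi$ satisfy the hypotheses of Lemma 4, then we can construct in polynomial time a game in SLNB2 whose three solutions are within $O(2^{-m/2})$ of these.

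*Proof.* (a) Moving from $(\frac58,\frac58)$ to $(\frac58-s,\frac58+s)$ transfers area $5s/8$, and Perles–Maschler length $s$, from one side to the other. This gives the first two formulas.

For $x,y\le0.8$ we have $F(x)=\min(f(x),\frac54-x)$ and $G(y)=\min(g(y),\frac54-y)$. So the field in (1) is 2-Lipschitz there, in the maximum norm. When $\varphi=\psi=0$, the trajectory is diagonal. It reaches $a$ before time $0.79$ and then obeys $\dot x=\frac54-2x$, so $0.46\le x(1)\le\frac58$.

In general $|\varphi|,|\psi|\le10^{-4}$, and by Gronwall's inequality the position at time 1 moves by less than $0.002$. From then on $\dot x=\dot y=\frac54-x-y$, so $y-x$ is constant.

(b) Let $\eta=2^{-m}$. Lemma 4 gives a concave approximation $\tilde f$ of $f$, described by an LP. Replace it by
$$\max_{x'\in[0,1]}\Big(\tilde f(x')+\min\big(\tfrac18(x'-x),\tfrac78(x'-x)\big)\Big)-\eta .$$
Now $f-2\eta\le\tilde f\le f$, and all slopes lie in $[-\frac78,-\frac18]$. Treat $g$ in the same way, and use $\tilde f,\tilde g$ to define the game.

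Areas and the endpoints of the middle segment change by $O(\eta)$. So does the Raiffa trajectory up to time 1, after which $y-x$ is again constant. By concavity, $|\tilde f'-f'|=O(\sqrt\eta)$ on $[\sqrt\eta,1-\sqrt\eta]$. Hence the Perles–Maschler lengths change by $O(\sqrt\eta)$. ∎

## 6 The Equal Area and Perles–Maschler Solutions

Let $C$ be a circuit with $n$ inputs that accepts $\#C$ strings. Put $r=2^{-N}$, $\psi=0$ and
$$\varphi(x)=r^3\sum_{0\le i<2^n}C(i)\,B(x/r-3i-2).$$
Then $\varphi$ vanishes outside $[0,2^{n+2}r]$, its derivative is $2r$-Lipschitz, and $\int\varphi=r^4\,\#C$. Expanding the square root and integrating by parts,
$$\ell(\varphi)-\ell(0)=-\int\varphi(x)(1+2x)^{-3/2}dx+O\Big(\int\varphi'^2\Big)=-r^4\,\#C+O(4^nr^5).$$

Take $m=10N$. A circuit of depth $\mathrm{poly}(|C|)+O(\log^2N)$ evaluates $\varphi$ to the accuracy needed in Lemma 4. If $N$ is a large enough polynomial in $|C|$, then Lemma 5 applies, and either solution, computed within $r^5$, determines $\#C$.

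Conversely, consider any game in LNB2 whose feasible set is as in Section 2. Its vertices have polynomially many bits. Its sections, and the one-sided derivatives of $F$, can be evaluated by LP.

The area below a ray and the Perles–Maschler length up to a point are integrals of unimodal functions bounded by $2^{\rm poly}$. Rounded Riemann sums with $2^{\rm poly}$ terms give them to polynomially many bits, and a #P oracle evaluates these sums. Both quantities change at rate at least $2^{-\rm poly}$ along the relevant part of the boundary, so bisection finds the solutions. This proves:

**Theorem 6.** The equal area and Perles–Maschler solutions of a game in LNB2 can be computed in polynomial time with a #P oracle. Computing either is #P-hard, even in SLNB2.

## 7 Threshold Trees and Register Programs

A *threshold tree* is a complete tree of depth $d$ and fan-out $2^n$, with thresholds $1\le t_1,\dots,t_d\le2^n$. A Boolean formula assigns values to the leaves. A node at height $j$ has value 1 iff at least $t_j$ of its children do.

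For fixed $d\ge1$, evaluating the root is $\mathrm C_d\mathrm P$-complete ([18, Theorem 7]; see also [11, Lemma 3]). By adding dummy variables, we may then assume that $n$ is large and at least the size of the formula. For $n=1$ and unbounded $d$, the problem is the evaluation of a quantified Boolean formula, which is PSPACE-complete [8].

Following [10, 11], we evaluate a tree using integer registers $a_0,\dots,a_{d+1}$, initially zero. The *instruction* $(j,u_-,u_+)$ adds $u_+$ to $a_{j+1}$ if $a_j\ge1$, and adds $u_-$ otherwise.

**Lemma 7.** Each threshold tree has a program of at most $2^{(n+2)d}$ instructions with the following properties.

1. The $i$-th instruction is computable from $i$ and the tree in polynomial time.
2. At all times $|a_j|\le2^n$, and every instruction has $|u_\pm|<2^n$.
3. When $(j,u_-,u_+)$ is executed, $a_i=0$ for all $i<j$.
4. At the end, $a_{d+1}$ is $1$ if the root has value 1 and $-1$ otherwise. All other registers are zero.

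*Proof.* For a node $w$ of height $j$, we define a routine $\mathrm{Run}(w,u_0,u_1)$. Started with $a_0=\dots=a_j=0$, its only net effect is to add $u_{\mathrm{val}(w)}$ to $a_{j+1}$.

For a leaf, the routine is the instruction $(0,u_{\mathrm{val}(w)},u_{\mathrm{val}(w)})$. Otherwise, run the first child with arguments $(1-t_j,2-t_j)$ and the other children with $(0,1)$. Now $a_j\ge1$ iff $\mathrm{val}(w)=1$. Execute $(j,u_0,u_1)$, and run all children again with negated arguments.

The program is $\mathrm{Run}(\text{root},-1,1)$. The length of a routine satisfies $L_j=2^{n+1}L_{j-1}+1$, so its $i$-th instruction can be located by descending the tree. The other properties follow by induction. ∎

## 8 The Continuous Raiffa Solution

Fix $d$ and a threshold tree of depth $d$. Put
$$R=2^{n+1},\qquad \rho=2^{-N},\qquad r_j=\rho^{2\cdot8^j},\qquad k=8^{d+1},$$
where $N\ge n^2$ is a polynomial in $n$ to be chosen last. Thus $r_{j+1}=r_j^8$ and $r_{d+1}=\rho^{2k}$.

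In this section, constants may depend on $d$, and $O^*(\cdot)$ hides a factor $R^{O(1)}$. In particular, $O^*(\rho)$ tends to 0 as $n$ grows.

### 8.1 Labels

Near the origin, the Raiffa trajectory of $\mathcal N(\varphi,\psi)$ increases in both coordinates and satisfies
$$(f_0(y)+\psi(y)-x)\,dy=(f_0(x)+\varphi(x)-y)\,dx.\tag2$$
Call the solutions for $\varphi=\psi=0$ *base curves*. The *label* $\delta(x,y)$ of a point near the origin is the height at which its base curve crosses $x=0$.

The label is analytic, with rational Taylor coefficients. The diagonal is a base curve, so the curve with label $\delta$ has the form
$$y=x+\delta\,(1+xE(x,\delta))\tag3$$
with $E$ analytic. Since $\delta$ is constant on base curves, there is an analytic $M$ with
$$d\delta=M(x,y)\big((f_0(y)-x)\,dy-(f_0(x)-y)\,dx\big).$$
At the origin $M=1$, and equality of mixed partial derivatives gives $M_x+M_y=2$ there. Along any solution of (2),
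$$d\delta=M(x,y)\big(\varphi(x)\,dx-\psi(y)\,dy\big).\tag4$$
We will store the registers in the label, as $\delta\approx\sum_ja_jr_j$.

### 8.2 The gadget

A *pair* $\theta$ is a function on $J=[-R,\frac14]\cup[\frac34,R]$ that equals a polynomial $\theta_-$ on the first interval and a polynomial $\theta_+$ on the second. It is *tame* if its degrees are bounded by a constant and its coefficients are $O^*(1)$.

Let $\nu=2k+1$. Fix a $C^{3\nu}$ step function that rises from 0 to 1 on $[0,1]$ and is a rational polynomial there. Use its affine copies to define two functions:

* $\bar\theta$ equals $\theta_-$ on $[-2R,\frac13]$, equals $\theta_+$ on $[\frac23,2R]$, and vanishes outside $[-3R,3R]$.
* $\omega$ equals 1 on $(-\infty,5R]$ and 0 on $[6R,\infty)$.

Writing $s_+=\max(s,0)$, put
$$\hat\Phi=\frac{d^\nu}{ds^\nu}\,\frac{\omega(s)s_+^{2\nu}}{(2\nu)!},\qquad \hat\varphi=\hat\Phi',\qquad \hat\Psi=\tfrac12\bar\theta^{(\nu)},\qquad\hat\psi=\hat\Psi'.$$
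Both $\hat\varphi$ and $\hat\psi$ are $(\nu+1)$-st derivatives of compactly supported functions. They are therefore orthogonal to all polynomials of degree at most $\nu$. Also, $\hat\Phi(s)=s_+^\nu/\nu!$ for $s\le5R$. As $\nu$ is odd, integration by parts gives
$$2\int\hat\Phi(t-z)\,\hat\psi(t)\,dt=\theta(z)\qquad(z\in J).\tag5$$

The *gadget* with center $p$, width $r$, amplitude $\alpha$ and pair $\theta$ is the perturbation
$$\varphi(x)=\alpha\,\hat\varphi\Big(\frac{x-p}r\Big),\qquad\psi(y)=\alpha\,\hat\psi\Big(\frac{y-p}r\Big).$$
Its *window* is the strip $|x-p|\le7Rr$.

**Lemma 8.** Let $\theta$ be tame, and let $\alpha,r,p$ be positive and $O^*(\rho^2)$. A solution of (2) that enters the window with label $rz$, $z\in J$, satisfies $|y-x|\le2Rr$ throughout the window. It leaves with label $rS$, where
$$S=z+\alpha^2r\,\big(\theta(z)+e(z)\big)+O^*(\rho^{2k+2}).$$
Here $e$ is a pair of bounded degree with coefficients $O^*(\rho^2)$. These coefficients are fixed rational polynomials in $R,1/R,\alpha,r,p$ and the coefficients of $\theta$.

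*Proof.* Substitute $x=p+rs$ and $y=p+rt$. On $|s|\le7R$, equation (2) becomes
$$\frac{dt}{ds}=\frac{f_0(p+rs)-p-rt+\alpha\hat\varphi(s)}{f_0(p+rt)-p-rs+\alpha\hat\psi(t)}.\tag6$$
By (3), the initial value is $t(-7R)=-7R+z(1+x_0E(x_0,rz))$, where $x_0=p-7Rr$. By (4),
$$S-z=\alpha\int M(p+rs,p+rt)\,\big(\hat\varphi(s)\,ds-\hat\psi(t)\,dt\big).\tag7$$
These formulas make sense for all small $(\alpha,r,p)$, including $r=0$. We expand $S$ about $(\alpha,r,p)=0$ to total degree $k$.

*The remainder.* For $|t|\le9R$, the right side of (6) is $1+O^*(\rho^2)$ and its $t$-derivative is $O^*(\rho^2)$. Hence $t=s+z+O^*(\rho^2)$, which gives the bound on $|y-x|$. All partial derivatives of the right side in $(t,\alpha,r,p)$, up to order $k+1$, are $O^*(1)$. By the variational equations and Gronwall's inequality, so are the derivatives of $t$ and $S$ in $(\alpha,r,p)$ up to this order. The Taylor remainder is therefore $O^*(\rho^{2k+2})$.

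*The form of the coefficients.* At $(\alpha,r,p)=0$, the right side of (6) is identically 1 and $t=s+z$. So each further Taylor coefficient of $t$ is obtained by integrating a polynomial in $s$, $z$, $\hat\varphi(s)$, derivatives of $\hat\psi$ at $s+z$, and earlier coefficients. The breakpoints in $s$ are
$$0,\quad5R,\quad6R,\quad\pm3R-z,\quad\pm2R-z,\quad\tfrac13-z,\quad\tfrac23-z.$$
Their order is fixed while $z$ ranges over either interval of $J$. Integrating piece by piece shows that each Taylor coefficient of $S$ is a tame pair. Its coefficients are fixed polynomials in $R$, $1/R$ and those of $\theta$.

*Terms that vanish.* If $r=0$, then $M$ is constant in (7), and the integral vanishes. If $\alpha=0$, then the path is a base curve. Along it, $M$ is an analytic function of $(p+rs,rz)$, and also of $(p+rt,rz)$. Its Taylor coefficients in $(r,p)$ of order at most $k$ are thus polynomials of degree at most $k$ in $s$, or in $t$. They are orthogonal to $\hat\varphi$ and $\hat\psi$. Consequently, the Taylor polynomial of $S-z$ is divisible by $\alpha^2r$.

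*The leading term.* For $r=p=0$, put $w=t-s$. Then (6) gives
$$dw=\alpha(\hat\varphi\,ds-\hat\psi\,dt),\qquad w=z+\alpha\big(\hat\Phi(s)-\hat\Psi(t)\big),$$
and $w=z$ at both ends. By (7) and $M_x+M_y=2$,
$$\frac{\partial S}{\partial r}\Big|_{r=p=0}=\int(M_xs+M_yt)\,dw=2\int s\,dw=-2\alpha\int s\,\hat\psi(t)\,dt.$$
Substitute $s=t-w$, and use $\int\hat\psi=\int t\hat\psi=\int\hat\Psi\hat\psi=0$. The last expression becomes $2\alpha^2\int\hat\Phi(s)\hat\psi(t)\,dt$. As $\alpha\to0$ we have $s\to t-z$. By (5), the coefficient of $\alpha^2r$ is $\theta(z)$.

Every other term has an additional factor $\alpha$, $r$ or $p$. These terms make up $e$. ∎

### 8.3 Executing an instruction

One gadget does not suffice, because the side effect $e$ would overwrite the finer registers. However, $e$ is itself a pair, so a further gadget can cancel it.

**Lemma 9.** Given an instruction $(j,u_-,u_+)$ of the program and $k$ positive centers of size $O^*(\rho^2)$, there are gadgets of width $r_j$ and amplitude at most $r_j^3$ at these centers with the following property. Suppose $\delta/r_j$ is within $1/8$ of an integer $a$ with $|a|\le R/2$. Then applying the gadgets in turn changes the label $\delta$ by
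$$r_{j+1}u+O^*(\rho^2r_{d+1}),$$
where $u=u_+$ if $a\ge1$ and $u=u_-$ otherwise. The pairs are tame, and can be computed with a constant number of arithmetic operations.

*Proof.* Let $r=r_j$ and $z=\delta/r$, and let $\theta_0$ be the pair of constants $(u_-,u_+)$. Gadget $i$, for $0\le i<k$, has amplitude $r^3\rho^i$ and pair $\theta_i$. We maintain that, after $i$ gadgets, the label divided by $r$ is $z_i+O^*(\rho^{2k+2})$, where
$$z_i=z+r^7\big(\theta_0(z)-\rho^{2i}\theta_i(z)\big).$$
This holds for $i=0$. All these values stay in the interval of $J$ that contains $z$.

Let $e_i$ be the pair that Lemma 8 gives for gadget $i$. The invariant then holds for $i+1$ with
$$\theta_{i+1}(z)=\rho^{-2}\big(\theta_i(z)-\theta_i(z_i)-e_i(z_i)\big).$$
This pair is tame, since $z_i-z$ has coefficients $O^*(r^7)$ and $e_i$ has coefficients $O^*(\rho^2)$. Finally, take $i=k$ and multiply by $r$. ∎

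### 8.4 The reduction

Take the program of Lemma 7 and replace each instruction by its $k$ gadgets. Put their centers, in order, at the positive multiples of $20Rr_0$. There are $O^*(1)$ gadgets, so all centers are $O^*(\rho^2)$. Let $\varphi$ and $\psi$ be the sums of the gadgets.

We claim that after $i$ instructions, the label of the Raiffa trajectory is
$$\sum_ja_jr_j+i\cdot O^*(\rho^2r_{d+1}).$$
Initially the label is 0. When an instruction reading $a_j$ begins, property 3 of Lemma 7 gives $\delta/r_j=a_j+O^*(\rho^2)$. So Lemma 9 gives the inductive step, provided the gadgets do not interfere.

To check this, consider a gadget of width $r$. By Lemma 8, $|y-p|\le9Rr$ in its window, so no other gadget acts there. At the two ends of the window, $y\le p-5Rr$ and $y\ge p+5Rr$, respectively. Since $y$ is increasing, the gadget acts only inside its window. Between windows, the trajectory therefore follows a base curve and keeps its label. This proves the claim.

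By (3), after the last window $y-x=a_{d+1}r_{d+1}(1+o(1))$. From there on, the trajectory obeys the unperturbed symmetric system, so $|\frac d{dt}(y-x)|\le2|y-x|$. By Lemma 5(a), the Raiffa solution has $|v_2-v_1|\ge r_{d+1}/10$, and $v_2-v_1$ has the sign of $a_{d+1}$.

It remains to pass to a linear game. We have $|\varphi''|,|\psi''|=O^*(\rho^2)\le\rho$. Let $m=5kN$, so that $2^{-m/2}=o(r_{d+1})$. A circuit evaluates $\varphi$ or $\psi$ in three steps:

1. Find the index of the nearest center, which has $O(n)$ bits.
2. Find the corresponding instruction. This takes a circuit of size $\mathrm{poly}(n)$, independent of $N$.
3. Compute the pair and evaluate the appropriate polynomial piece.

Steps 1 and 3 use a constant number of arithmetic operations and comparisons on $O(N)$-bit rationals. The total depth is therefore $D=\mathrm{poly}(n)+O(\log^2N)$. Choose the polynomial $N$ so that $N\ge AD$. Lemma 5(b) now applies, and we obtain:

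**Theorem 10.** Every language in CH reduces in polynomial time to deciding whether $v_2>v_1$ in the continuous Raiffa solution of a game in SLNB2. The games produced satisfy $|v_2-v_1|\ge2^{-\rm poly}$. In particular, if this solution can be computed in polynomial time with a #P oracle, then $\mathrm{CH}=\mathrm P^{\#\mathrm P}$.

## 9 The Gradual Nash Solution

### 9.1 Convergence

Extend a $k$-stage path linearly to a function $v(t)$ with $v(j/k)=v^j$. In a *rounded* $k$-stage path, both coordinates are rounded down to multiples of $k^{-2}$ after each stage.

**Lemma 11.** For a linear agenda, any two paths with at least $k$ stages, rounded or not, stay within $\Lambda^{O(1)}/\sqrt k$ of each other.

*Proof.* In this proof, $O(\cdot)$ hides powers of $\Lambda$. Consider a stage whose Nash solution is $u$ and whose increment is $\Delta$. By the KKT conditions, $g_1\Delta_1=g_2\Delta_2$ for some $g\in\partial T(u)$. Also, $\Delta_1+\Delta_2$ is at most $\Lambda$ times the increase in $T$. Hence, during this stage,
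$$v'(t)=\lambda\Big(\frac1{g_1},\frac1{g_2}\Big)+O(1/k),\qquad |v(t)-u|=O(1/k),\qquad T(v(t))=t+O(1/k),$$
with $0\le\lambda=O(1)$.

Use tildes for the second path, and let $w=v-\tilde v$. The subgradient inequality gives $g\cdot w\ge-O(1/k)$ and $\tilde g\cdot w\le O(1/k)$. Therefore
$$(w_1w_2)'=\lambda\frac{g\cdot w}{g_1g_2}-\tilde\lambda\frac{\tilde g\cdot w}{\tilde g_1\tilde g_2}+O(1/k)\ge-O(1/k),$$
and so $w_1w_2\ge-O(1/k)$.

By the mean value theorem, $\bar g\cdot w=T(v)-T(\tilde v)=O(1/k)$ for some $\bar g\in[1/\Lambda,\Lambda]^2$. It follows that
$$(\bar g_1w_1)^2+(\bar g_2w_2)^2=(\bar g\cdot w)^2-2\bar g_1\bar g_2w_1w_2\le O(1/k).\qquad∎$$

Thus the gradual Nash solution exists. To compute it, follow a rounded path with $2^{O(m+\log\Lambda)}$ stages, solving each stage in polynomial time by [17]. Only the current point and the stage number need to be stored, so polynomial space suffices.

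### 9.2 An ideal trajectory

Take a threshold tree with $n=1$, and let $L$ be the length of its program. Put $\sigma=1/(2L)$ and $\gamma=\sigma/10$. There are $9(d+1)$ instruction types $\iota=(j,u_-,u_+)$ with $u_\pm\in\{0,\pm1\}$. They include the idle instruction $(0,0,0)$.

For each type, let $\bar u$ equal $u_-$ on $(-\infty,\frac14]$, equal $u_+$ on $[\frac34,\infty)$, and be linear in between. Define
$$H_\iota(y)=-\frac{\gamma^{j+1}}\sigma\int_0^y\bar u(s/\gamma^j)\,ds.$$
Then $|H_\iota'|\le1/10$ and $|H_\iota''|\le2/5$. So $U_\iota(y)=y^2/2+H_\iota(y)$ is convex and piecewise quadratic on $[-1,1]$. Extend it to $\mathbf R$ by $\min_{|y'|\le1}(U_\iota(y')+2|y-y'|)$. Any two of these functions differ by at most $1/5$.

For $p\in[0,1]$, let $\xi=\ln\frac2{2-p}$. While $\xi<1/2$, let $\iota(p)$ be instruction number $\lfloor\xi/\sigma\rfloor+1$ of the program. Afterwards, and in particular for $p\ge0.8$, let it be idle. Put
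$$V^*(p,z)=(2-p)\,U_{\iota(p)}\Big(\frac z{2-p}\Big).$$

**Lemma 12.** The solution of $dz^*/dp=-\partial_zV^*(p,z^*)$ with $z^*(0)=0$ satisfies $z^*=(2-p)\,a_{d+1}\gamma^{d+1}$ for $p\ge0.8$, where $a_{d+1}$ is the output of the program.

*Proof.* With $z^*=(2-p)y$, the equation reads $dy/d\xi=-H'_{\iota}(y)$ while $|y|<1$. Suppose $y=\sum_ia_i\gamma^i$ when $(j,u_-,u_+)$ begins. The registers below index $j$ are zero, and $2\gamma/(1-\gamma)<1/4$. So $y/\gamma^j$ stays within $1/4$ of $a_j$ as $a_{j+1}$ moves from its old value to its new one. The speed is therefore $\gamma^{j+1}u/\sigma$, for the correct choice $u\in\{u_-,u_+\}$, during a $\xi$-interval of length $\sigma$. This executes the instruction exactly. ∎

### 9.3 The agenda

The function $V^*$ is not convex in $(p,z)$. We approximate it and add just enough curvature in $p$. Let $\eta=c\gamma^{2d+2}$, for a small absolute rational constant $c>0$.

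By Lemma 1(a), followed by the extension above, we obtain 2-Lipschitz LP functions $\tilde U_\iota$ within $\eta$ of $U_\iota$.

Divide $[0,1]$ into cells of length $2^{1-l}$. Assign an instruction to each cell by evaluating $\xi$ at its left end within $2^{-l}$. For a suitable $l=O(\log(L/\eta))$, the assignment agrees with $\iota(p)$ outside a set of measure $\eta$. Let $C_\iota$ be a polynomial-size circuit that accepts the cells *not* assigned type $\iota$. Define
$$V(p,z)=\max_\iota\Big[(2-p)\,\tilde U_\iota\Big(\frac z{2-p}\Big)-\frac1\eta\,h(2^lp)\,C_\iota(\lfloor2^{l-1}p\rfloor)\Big].$$
Wherever $h(2^lp)\ge\eta$, the assigned type attains the maximum. Hence, outside an exceptional set of $p$ of measure at most $2\eta$,
$$|V(p,z)-V^*(p,z)|\le2\eta\quad\text{for all }z.\tag8$$

Use the coordinates $p=(v_1+v_2)/2$ and $q=(v_2-v_1)/2$. On the strip $0\le p\le1$, let
$$T_0=p+\eta\,4^{-l}P(2^lp)+\mu^2\,V(p,q/\mu).$$
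Choose $\mu=2^{-\rm poly}$ so that
$$\mu\le\eta,\qquad\mu^24^l/\eta^2\le\varepsilon_0,\qquad\mu^2(3+2^l/\eta)\le\eta,$$
where $\varepsilon_0$ is the bound of Lemma 2 for the circuits $C_\iota$.

Move the term containing $P$ inside the maximum. By Lemma 2 and closure under perspective, each branch is an LP function, and hence so is $T_0$. Since $|\tilde U_\iota(y)-y\tilde U_\iota'(y)|\le3$, its subgradients inside the strip satisfy
$$|T_p-1|\le2\eta,\qquad|T_q|\le2\mu.$$
In the coordinates $v$, they lie in $[\frac14,1]^2$. Extend $T_0$ to the plane by
$$T(v)=\min_{u\in\text{strip}}\Big(T_0(u)+\max_{g\in[1/4,1]^2}g\cdot(v-u)\Big)-T_0(0).$$
This is a linear agenda with $\Lambda=4$, and $T=T_0-T_0(0)$ on the strip. On the line $p=1$ we have $T\ge1+\eta/2-2\mu^2>1$. So every agreement lies inside the strip. By the subgradient bounds, the last agreement has $p\ge0.9$.

Now view the $k$-stage path as a function $z(p)$, where $z=q/\mu$. In the new coordinates, the condition $g_1\Delta_1=g_2\Delta_2$ reads $T_p\Delta q+T_q\Delta p=0$. Thus, during each stage,
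$$dz/dp=-\zeta+O(\eta),$$
where $\zeta\in[-2,2]$ is a subgradient of $V$ with respect to $z$ at the end of the stage.

Let $\zeta^*=\partial_zV^*(p,z^*)$. Since $V$ is Lipschitz, the subgradient inequalities give, uniformly as $k\to\infty$,
$$(\zeta-\zeta^*)(z-z^*)\ge V(p,z)-V(p,z^*)+V^*(p,z^*)-V^*(p,z)-o(1).$$
By (8), the derivative of $(z-z^*)^2$ is at most $O(\eta)+o(1)$ outside the exceptional set. On that set it is $O(1)$. Integrating gives $(z-z^*)^2\le O(\eta)+o(1)$, with an absolute constant.

For small $c$, the limit therefore satisfies $|z-z^*|\le\gamma^{d+1}/2$. By Lemma 12, $v_2-v_1=2\mu z$ has the sign of $a_{d+1}$ and absolute value at least $\mu\gamma^{d+1}$. Together with Section 9.1, this gives:

**Theorem 13.** The gradual Nash solution of a linear agenda exists and can be computed in polynomial space. Deciding whether $v_2>v_1$ is PSPACE-hard, even when $\Lambda=4$, every stage is a game in SLNB2, and $|v_2-v_1|\ge2^{-\rm poly}$.
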